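# Exact Optimization from Any Submodular Maximization Oracle That Beats 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

Ohsaka and Matsuoka (UAI 2021) use an $\alpha$-approximation oracle for size-constrained monotone submodular function maximization (SFM) to obtain a $[3\alpha-2,3\alpha-2]$-approximation for submodular maximization under submodular cover (SMSC). We determine the power of such an oracle, assuming that it accepts every monotone submodular function given by an evaluation procedure. For each fixed $\alpha>1-1/\mathrm e$, a single call solves an arbitrary black-box search problem deterministically. Hence SMSC with integer values at most $W$ can be solved *exactly* with $O(\log W)$ calls.

With randomization, we attain the optimal overhead. Let $\kappa=1-\mathrm e(1-\alpha)$. When $K$ and $N/K$ are sufficiently large, calls with $N$ elements and solution size $K$ can search a space of size $\binom NK^{\kappa-\epsilon}$, and the exponent $\kappa$ cannot be improved. It follows that, for functions given by circuits, the optimal randomized running-time exponent of $\alpha$-approximate SFM is exactly $\kappa$ times that of circuit satisfiability.

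## 1 INTRODUCTION

**Background.** The greedy algorithm approximates SFM within a factor of $1-1/\mathrm e$ [Nemhauser et al., 1978], and no better constant is possible with polynomially many evaluations [Nemhauser and Wolsey, 1978]. Solvers that exceed this factor nevertheless exist, although they take exponential time in the worst case.

Ohsaka and Matsuoka [2021] proposed treating such a solver as an *oracle* for a harder-looking problem, SMSC. It asks to maximize $f(S)$ over size-$k$ sets subject to $g(S)\ge\beta\,\mathrm{OPT}_g$. Their framework triples the oracle's error in both the objective and the constraint. They also point out that other variants of submodular optimization do not necessarily benefit from an SFM oracle. We study the question behind their proposal:

> *Which problems can be solved with an $\alpha$-approximation oracle for SFM, how accurately, and how large must the instances handed to the oracle be?*

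**Our Contributions.** The answer depends on the quantity
$$\kappa=\kappa(\alpha)\triangleq 1-\mathrm e(1-\alpha),$$
which grows from $0$ to $1$ as $\alpha$ grows from $1-1/\mathrm e$ to $1$. Fix $\alpha>1-1/\mathrm e$ and $\epsilon\in(0,1)$. Throughout, the oracle may be called on any monotone submodular function that we can evaluate efficiently.

- **The oracle's error can be removed entirely.** One deterministic call finds a string satisfying any given black-box predicate, if such a string exists (Theorem 7). Thus integer-valued SMSC on $n$ elements can be solved exactly by calls on $O(n)$ elements (Corollary 10). For $\alpha\le1-1/\mathrm e$, no polynomial-time black-box reduction can do this (Theorem 12).
- **Accuracy is exchanged for solution size at the rate $\kappa$.** If $k$ and $n/k$ are sufficiently large, a randomized reduction solves integer-valued SMSC exactly by calls on $n$ elements with solution size $\lceil(1+\epsilon)k/\kappa\rceil$ (Theorem 9 and Corollary 10). With solution size at most $(1-\epsilon)k/\kappa$, any black-box reduction needs $(n/k)^{\Omega(\epsilon k)}/n$ work (Theorem 12).
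- **The cost of accuracy is linear in the exponent.** For functions given by circuits, the optimal randomized time exponent of $\alpha$-approximate SFM equals $\kappa$ times that of circuit satisfiability (Theorem 13). This identity needs no complexity assumption, so improving the exponent at one accuracy above $1-1/\mathrm e$ improves it at all of them. Under the randomized Strong Exponential Time Hypothesis (SETH), classical partial enumeration has the optimal exponent at every such accuracy.

For example, Ohsaka and Matsuoka use oracles with $\alpha=0.99$ and $\alpha=0.8$, and guarantee factors of $0.97$ and $0.4$. For large $k$ and $n/k$, the same oracles give the exact optimum with solution sizes $1.03k$ and $2.2k$. Our results are asymptotic, and we make no claim about practical running time.

**Organization.** Section 2 discusses earlier work, and Section 3 defines the problems and the oracle model. Section 4 gives the two reductions. Section 5 proves that the rate is optimal and derives the time exponent. Appendix A constructs the codes that we use.

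## 2 RELATED WORK

### 2.1 SUBMODULAR MAXIMIZATION BEYOND THE GREEDY FACTOR

Nemhauser and Wolsey [1978] analyzed partial enumeration followed by greedy completion, and proved evaluation lower bounds using functions with one hidden optimum. Lemmas 8 and 11 are versions of their function and their algorithm. Feige [1998] proved that beating $1-1/\mathrm e$ is NP-hard for coverage functions. Manurangsi [2020] excluded time $N^{o(K)}$ for the same task under Gap-ETH. Solvers that can serve as oracles include those of Chen et al. [2015], Sakaue and Ishihata [2018], and Uematsu et al. [2019].

The closest work is that of Dobzinski and Vondrák [2012]. They encode the unique satisfying assignment of a formula with a list-decodable code and plant it as the hidden optimum. We take the use of list decoding from them. Together with isolation [Valiant and Vazirani, 1986], their method already gives a randomized form of exact optimization from an approximate oracle, but not the optimal overhead.

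Dobzinski and Vondrák [2013] introduced functions with many hidden optima, or *peaks*. Their peaks influence pairwise disjoint regions, and they obtain a gap of $3/4$ under a size constraint.

### 2.2 VARIANTS OF SUBMODULAR OPTIMIZATION

For a constant number of objectives, any feasible target values can be approximated simultaneously within $1-1/\mathrm e-\epsilon$ in polynomial time [Chekuri et al., 2010]. Udwani [2018] and Spaeh and Miyauchi [2025] allow the number of objectives to grow with $k$. Other variants include robust maximization [Krause et al., 2008] and optimization under submodular cover or knapsack constraints [Iyer and Bilmes, 2013]. Our reductions apply to these as well, because they use no structure of the input.

The present work differs from the above in two ways.

- We plant arbitrarily many peaks with overlapping regions of influence while keeping the full gap $1-1/\mathrm e$. This removes uniqueness and randomness. Unlike a reduction through Feige's theorem, ours needs no description of the input functions.
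- We determine the exact constant in the overhead, and hence in the running-time exponent. The latter result concerns functions given by circuits and makes no claim about explicit coverage functions.

## 3 PRELIMINARIES

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. A *$k$-set* is a set of size $k$. Set functions are nonnegative. A function $h$ is monotone and submodular if each marginal $h(S\cup\{v\})-h(S)$, $v\notin S$, is nonnegative and nonincreasing in $S$. It suffices to check this on *squares* $S,S\cup\{a\},S\cup\{b\},S\cup\{a,b\}$. We use the bounds
$$(N/K)^K\le\binom NK\le\sum_{j\le K}\binom Nj\le(\mathrm eN/K)^K .$$

**Problems.**

**Problem 1 (SFM).** *Given a monotone submodular $h:2^{[N]}\to\mathbb R_{\ge0}$ and $K\in[N]$, find a $K$-set of maximum value $\mathrm{OPT}_h$.*

**Problem 2 (SMSC).** *Given monotone submodular $f,g:2^{[n]}\to\mathbb R_{\ge0}$, a rational $\beta\in[0,1]$, and $k\in[n]$, maximize $f(S)$ over the $k$-sets $S$ with $g(S)\ge\beta\,\mathrm{OPT}_g$.*

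A $[\sigma,\rho]$-approximation for SMSC is a $k$-set that attains a $\sigma$ fraction of the optimum and satisfies $g(S)\ge\rho\beta\,\mathrm{OPT}_g$.

**Problem 3 (SEARCH).** *Given black-box access to $\Pi:\{0,1\}^B\to\{0,1\}$, find a* solution, *that is, a string $z$ with $\Pi(z)=1$, or report that none exists.*

**Oracles and Reductions.** An *$\alpha$-approximation oracle* receives an instance of SFM and returns, in one step, a $K$-set of value at least $\alpha\,\mathrm{OPT}_h$. We call $(N,K)$ the *type* of the call.

A *reduction* hands over $h$ as a deterministic evaluation procedure. This procedure may query the input black boxes, but not the oracle. A reduction runs in polynomial time if both it and its evaluation procedures do. It must work with every $\alpha$-approximation oracle. A run that submits a function that is not monotone and submodular counts as a failure. Constants and polynomial degrees may depend on $\alpha$ and $\epsilon$.

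**Failed Attempt based on Rewarding Solutions.** One could start from a fixed submodular function and raise its value at the desired $k$-set. This cannot create a constant gap.

**Observation 4.** *If $h$ is monotone and submodular and $|T|=k\ge1$, then some $v\in T$ satisfies $h(T\setminus\{v\})\ge(1-1/k)h(T)$.*

*Proof.* By submodularity, $\sum_{v\in T}\bigl(h(T)-h(T\setminus\{v\})\bigr)\le h(T)-h(\emptyset)\le h(T)$. □

Applying this repeatedly shows that a constant reward must still be visible after a constant fraction of $T$ is deleted. The evaluation procedure must therefore recognize a solution from a part of it, which is why we use codes.

## 4 PROPOSED FRAMEWORK

We encode every candidate $z$ as a $K$-set $A_z$. We then build a function in which the encodings of solutions are peaks, and every $K$-set far from all peaks has less than an $\alpha$ fraction of the peak value. The oracle's answer must be close to a peak, and decoding it reveals a solution.

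### 4.1 ENCODING CANDIDATES AS SETS

**Lemma 5.** *Fix a rational $\tau\in(0,1)$, $\epsilon\in(0,\tau)$, and $C\ge1$. There is $Q_0$ such that, whenever $K,N/K\ge Q_0$ and $B\le(\tau-\epsilon)\log\binom NK$, there are $K$-sets $A_z\subseteq[N]$, $z\in\{0,1\}^B$, for which the following take deterministic time polynomial in $N$:*

- *computing $A_z$ from $z$;*
- *given $S$ with $|S|\le CK$, computing $\mathrm{Dec}(S)\triangleq\{z:|A_z\cap S|\ge\tau K\}$.*

This follows from the method of Guruswami and Rudra [2008]. Appendix A proves it in the form stated.

### 4.2 DETERMINISTIC REDUCTION WITH A SINGLE CALL

A predicate may have exponentially many solutions, and the effects of their peaks add up. This destroys submodularity on elements shared by two peaks that are both close to the current set. Our remedy is to *erase* such elements gradually. Erasure only increases as the set grows, so its main effect on the second derivatives has the right sign.

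**Lemma 6.** *For each rational $\eta\in(0,1/4)$, there are rational constants $\gamma\in(0,\eta]$ and $C\ge1$ with the following property. Let $K\ge2$, and let $\mathcal Z$ be any family of $K$-subsets of $[N]$ whose pairwise intersections have size at most $\gamma K$. Write $L(S)=\{A\in\mathcal Z:|S\cap A|>\eta K\}$. Then there is a monotone submodular $h_{\mathcal Z}:2^{[N]}\to\mathbb Q\cap[0,1-4\eta]$ such that:*

1. *$h_{\mathcal Z}(A)=1-4\eta$ for every $A\in\mathcal Z$;*
2. *$h_{\mathcal Z}(S)\le1-1/\mathrm e+\eta$ if $|S|=K$ and $L(S)=\emptyset$;*
3. *$h_{\mathcal Z}(S)=1-4\eta$ if $|S|\ge CK$, and otherwise $h_{\mathcal Z}(S)$ is computable from $S$ and $L(S)$ in time polynomial in $N$.*

*Proof.* Set $C=1+\lceil\ln(1/\eta)\rceil$ and $M=\lceil(C+2)/\eta\rceil$. We take $\gamma\le\min\{\eta,M^{-2}\}$ and decrease it once more below. Constants in $O(\cdot)$ depend only on $\eta$. For a nonnegative vector $x$, write $x(T)=\sum_{v\in T}x_v$ and $\|x\|=x([N])$.

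*Construction.* Let $\chi$ be $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $\chi(1+r)=10r^3-15r^4+6r^5$ for $r\in[0,1]$. It is nondecreasing and twice continuously differentiable. Define
$$\theta(r)=\begin{cases}0&r\le2\eta,\\(r-2\eta)^2/(4\eta)&2\eta\le r\le4\eta,\\r-3\eta&r\ge4\eta,\end{cases}\qquad \psi(r)=\int_0^r\frac{\theta(u)}{1-\theta(u)}\,du .$$
On $[0,1]$, the function $\psi$ is twice continuously differentiable with derivatives $O(1)$, and it vanishes on $[0,2\eta]$. Since $1+\psi'=1/(1-\theta)$, $0\le\theta'\le1$, and $\theta(r)\ge r-3\eta$, we have
$$\psi'\ge0,\qquad \psi''\le(1+\psi')^2,\qquad 1+\psi(1)\ge\int_0^1\frac{dr}{1+3\eta-r}\ge\ln\frac1{3\eta}.\tag{1}$$

For $x\in[0,1/K]^N$, define weights $\omega_v$ and the erased vector $y(x)$ by
$$\omega_v(x)=1-\chi\Bigl(\sum_{A\in\mathcal Z:\,v\in A}\chi\bigl(x(A)/\eta\bigr)\Bigr),\qquad y_v(x)=x_v\,\omega_v(x).$$
Each $\omega_v$ takes values in $[0,1]$ and is nonincreasing in every coordinate. Finally, let
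$$H(y)=1-\exp\Bigl(-\|y\|-\sum_{A\in\mathcal Z}\psi(y(A))\Bigr),\qquad G(x)=H(y(x))+\eta\bigl(1-\mathrm e^{-\|x\|}\bigr).$$
The last term provides slack, as in Vondrák [2013]. Jiang et al. [2026] also use such a term to round function values.

*Little mass is erased.* Fix $x$ with $\|x\|\le C+1$, and let $L=\{A\in\mathcal Z:x(A)>\eta\}$. The union of any $M$ members of $L$ would have mass at least $M\eta-M^2\gamma/2>C+1$. Hence $|L|<M$.

Sets outside $L$ contribute nothing to the values or the first two derivatives of $\omega_v$ at $x$. The same holds for $H$ at $y(x)$, because $y(x)\le x$. All these derivatives are therefore $O(1)$.

Let $U$ be the set of elements lying in at least two members of $L$. Then
$$x(U)\le M^2\gamma\le1.\tag{2}$$
For $v\notin U$, the argument of the outer $\chi$ is at most $1$. So $\omega_v(x)=1$, and the first and second derivatives of $\omega_v$ vanish at $x$.

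*Signs of the derivatives.* For elements $a\ne b$,
$$\partial_ay_v=\mathbf 1[v=a]\,\omega_a+x_v\,\partial_a\omega_v,$$
$$\partial_a\partial_by_v=\mathbf 1[v=a]\,\partial_b\omega_a+\mathbf 1[v=b]\,\partial_a\omega_b+x_v\,\partial_a\partial_b\omega_v.$$
By (2), the absolute values of the last terms sum over $v$ to $O(\gamma)$. Write $H_a$ and $H_{ab}$ for partial derivatives of $H$ at $y=y(x)$. The chain rule gives
$$\partial_a(H\circ y)=\omega_aH_a+O(\gamma),\tag{3}$$
$$\partial_a\partial_b(H\circ y)=\omega_a\omega_bH_{ab}+H_a\,\partial_b\omega_a+H_b\,\partial_a\omega_b+O(\gamma).\tag{4}$$
With $w_a=1+\sum_{A\ni a}\psi'(y(A))$, we have
$$H_a=(1-H)\,w_a\ge0,\qquad H_{ab}=(1-H)\Bigl(\sum_{A\ni a,b}\psi''(y(A))-w_aw_b\Bigr).$$

The second and third terms of (4) are nonpositive because the weights are nonincreasing. For the first term, suppose that $\omega_a>0$. Then at most one set $A\ni a$ has $x(A)\ge2\eta$, so the sum in $H_{ab}$ has at most one nonzero term. By (1), that term is at most $(1+\psi'(y(A)))^2\le w_aw_b$. Thus the first term of (4) is nonpositive as well.

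Let $\mu=\eta\mathrm e^{-C-1}$, and choose $\gamma$ so small that the errors in (3) and (4) are at most $\mu/2$. Then
$$\partial_aG\ge\mu/2,\qquad \partial_a\partial_bG\le-\mu/2\qquad\text{whenever }\|x\|\le C+1.\tag{5}$$

*The set function.* Consider sets of size at most $(C+1)K$. By (5), the function $S\mapsto G(\mathbf 1_S/K)$ has first differences at least $\mu/(2K)$ and mixed second differences at most $-\mu/(2K^2)$ on these sets. Its value depends only on $S$ and $L(S)$.

Let $\tilde G(S)$ be a rational approximation of this value within $\mu/(8K^2)$, computed by a fixed polynomial-time procedure, with $\tilde G(\emptyset)=0$. The differences of $\tilde G$ have the same weak signs. Define
$$h_{\mathcal Z}(S)=\begin{cases}\min\{1-4\eta,\tilde G(S)\}&|S|<CK,\\1-4\eta&|S|\ge CK.\end{cases}$$

If $CK\le|S|\le(C+1)K$, then $\|y\|\ge C-1$ by (2), so $G\ge1-\eta$. The first formula thus holds up to size $(C+1)K$. Since $K\ge2$, every square either lies in that range or has constant value. Truncation preserves monotonicity and submodularity on a square, so $h_{\mathcal Z}$ has both properties. Property 3 is immediate.

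If $S=A\in\mathcal Z$, then $L(S)=\{A\}$ because $\gamma\le\eta$. Nothing is erased, and (1) gives $G\ge1-3\eta$. This proves Property 1. If $|S|=K$ and $L(S)=\emptyset$, then $G=(1+\eta)(1-1/\mathrm e)$. The rounding error is at most $\eta/8$, which proves Property 2. □

Call a solution $z$ *leading* if $\mathrm{Dec}(A_z)$ contains no lexicographically smaller solution. This can be tested in polynomial time.

**Algorithm 1** Deterministic reduction for SEARCH.

```
1: let Z be the family { A_z : z is a leading solution }.
2: call the oracle on (h_Z, K) to obtain S.
3: if Dec(S) contains a solution, return it.
4: otherwise declare "no solution."
```

**Theorem 7.** *For every $\alpha\in(1-1/\mathrm e,1]$, there are $c>0$ and $Q_0$ such that, whenever $K,N/K\ge Q_0$ and $B\le c\log\binom NK$, Algorithm 1 solves SEARCH deterministically in time polynomial in $N$. It makes one call of type $(N,K)$ to an $\alpha$-approximation oracle.*

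*Proof.* Choose a positive rational $\eta<(\alpha-1+1/\mathrm e)/5$, and take $\gamma,C$ from Lemma 6. Apply Lemma 5 with $\tau=\gamma$ and $\epsilon=\gamma/2$, so that $c=\gamma/2$.

The encodings of two leading solutions share fewer than $\gamma K$ elements, so Lemma 6 applies to $\mathcal Z$. This family is never listed. For $|S|<CK$, we find $L(S)$ by testing the members of $\mathrm{Dec}(S)$, which suffices because $\gamma\le\eta$. Hence $h_{\mathcal Z}$ can be evaluated in polynomial time.

If a solution exists, then the smallest one is leading, and $\mathrm{OPT}_{h_{\mathcal Z}}=1-4\eta$. The oracle's answer has value at least
$$\alpha(1-4\eta)>1-1/\mathrm e+\eta.$$
By Property 2, $L(S)\ne\emptyset$, so $\mathrm{Dec}(S)$ contains a solution. If there is no solution, the algorithm reports this correctly. □

### 4.3 RANDOMIZED REDUCTION AT THE OPTIMAL RATE

The constant $c$ above is small because the peaks must be nearly disjoint. To raise it to $\kappa$, we isolate one solution and use a peak that stays invisible until almost a $\kappa$ fraction of it has been selected.

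**Lemma 8** (cf. Nemhauser and Wolsey [1978]). *Let $0\le t\le K-2$ be an integer, $D=K-t$, and $\lambda=1-1/D$. Let $A$ be a $K$-set or the empty set, and define*
$$\phi_A(S)=K-(K-j)\lambda^{|S|-j},\qquad j=j(S)=\max\bigl\{|S\cap A|,\min\{|S|,t\}\bigr\}.$$
*Then $\phi_A$ is monotone and submodular, and $\phi_A(S)=\phi_\emptyset(S)$ whenever $|S\cap A|\le t$. If $|A|=K$, then $\phi_A(A)=K$.*

*Proof.* Consider adding $v\notin S$.

- If $|S|<t$, the marginal is $1$.
- If $|S|\ge t$ and $v\notin A$, then $j$ is unchanged and the marginal is $(K-j)\lambda^{|S|-j}/D$.
- If $|S|\ge t$, $v\in A$, and $|S\cap A|<t$, then $j=t$ is unchanged and the marginal is $\lambda^{|S|-j}$.
- If $v\in A$ and $|S\cap A|\ge t$, then $j$ increases by one and the marginal is again $\lambda^{|S|-j}$.

So the marginal is $\lambda^{|S|-j}$ for $v\in A$, and $\min\{1,(K-j)/D\}\lambda^{|S|-j}$ for $v\notin A$. Both $j$ and $|S|-j$ are nondecreasing in $S$. Hence all marginals are nonnegative and nonincreasing. The other claims follow from the definition. □

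Fix $\epsilon\in(0,\kappa)$. Choose rationals $\tau\in(\kappa-\epsilon/2,\kappa)$ and $\xi\in(0,(\kappa-\tau)/\mathrm e)$, and set $t=\lceil\tau K\rceil$ and $C=1+\lceil\ln(1/\xi)\rceil$. Take the sets of Lemma 5 with parameters $\tau,\epsilon/2,C$.

Given an affine map $\pi$ over $\mathbb F_2$, call a solution $z$ a *survivor* if $\pi(z)=0$. Define $h_\pi(S)$ as follows. If $|S|\ge CK$, return $(1-\xi)K$. Otherwise return $\min\{(1-\xi)K,\phi_A(S)\}$, where $A$ encodes the first survivor in $\mathrm{Dec}(S)$, or $A=\emptyset$ if there is none.

**Algorithm 2** Randomized reduction for SEARCH with failure probability $\delta\in(0,1)$.

```
1: b ← ⌈log(16/δ²)⌉ and R ← ⌈8·2^b/δ⌉.
2: for i = B+b down to b do
3:     repeat R times
4:         draw a uniformly random affine map π from {0,1}^B to {0,1}^i.
5:         call the oracle on (h_π, K) to obtain S.
6:         if Dec(S) contains a solution, return it.
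7: declare "no solution."
```

**Theorem 9.** *For every $\alpha\in(1-1/\mathrm e,1]$ and $\epsilon\in(0,\kappa)$, there is $Q_0$ such that, whenever $K,N/K\ge Q_0$ and*
$$B\le(\kappa-\epsilon)\log\binom NK,$$
*Algorithm 2 solves SEARCH with probability at least $1-\delta$, in time polynomial in $N$ and $1/\delta$. It makes $O(B/\delta^3)$ calls of type $(N,K)$ to an $\alpha$-approximation oracle.*

*Proof.* If $|S|\ge CK$, then $\lambda^{|S|-j}\le\mathrm e^{-(C-1)}\le\xi$, so $\phi_A(S)\ge(1-\xi)K$ for every $A$. If $|S|<CK$ and $z\notin\mathrm{Dec}(S)$, then $\phi_{A_z}(S)=\phi_\emptyset(S)$. Consequently, when there is at most one survivor,
$$h_\pi=\min\{(1-\xi)K,\phi_A\}$$
on all sets, where $A$ encodes the survivor or is empty. In this case the call is valid.

Suppose that there is exactly one survivor $z$. Then $\mathrm{OPT}_{h_\pi}=(1-\xi)K$. Any $K$-set $S$ with $z\notin\mathrm{Dec}(S)$ satisfies
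$$\frac{h_\pi(S)}K\le1-\frac DK\Bigl(1-\frac1D\Bigr)^D\ \xrightarrow{K\to\infty}\ 1-\frac{1-\tau}{\mathrm e}=\alpha-\frac{\kappa-\tau}{\mathrm e}<\alpha(1-\xi).$$
For large $K$, the oracle cannot return such a set, so the algorithm finds a solution.

It remains to show that a call with one survivor comes before any call with several. Assume that there are $m\ge1$ solutions, since otherwise every call is valid and the answer is correct. Put $p_i=m2^{-i}$ and $q=2^{-b}\le\delta^2/16$. Some level $i^*\in[b,B+b]$ has $p_{i^*}\in(q/2,q]$.

Survival events are pairwise independent. So a trial at level $i$ has several survivors with probability at most $p_i^2/2$, and exactly one with probability at least $p_i-p_i^2$. Since $R\le9/(\delta q)$, the probability that some trial at a level $i\ge i^*$ has several survivors is at most
$$R\sum_{i\ge i^*}p_i^2/2\le\tfrac23Rq^2\le6q/\delta<\delta/2.$$
The probability that no trial at level $i^*$ has exactly one survivor is at most $(1-q/4)^R\le\mathrm e^{-2/\delta}\le\delta/2$. □

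### 4.4 SOLVING SMSC EXACTLY

**Corollary 10.** *Fix $\alpha\in(1-1/\mathrm e,1]$ and $\epsilon>0$. Suppose that $f$ and $g$ take values in $\{0,\dots,W\}$, where $W\ge2$. With an $\alpha$-approximation oracle, SMSC can be solved exactly, in time polynomial in $n$, $\log W$, and the bit length of $\beta$:*

1. *deterministically, with $O(\log W)$ calls on $O(n)$ elements;*
2. *with probability at least $2/3$, using calls of type $(n,\lceil(1+\epsilon)k/\kappa\rceil)$, provided that $k$ and $n/k$ exceed a constant depending on $\alpha$ and $\epsilon$.*

*Proof.* Index the $k$-sets by strings of $B=1+\lfloor\log\binom nk\rfloor$ bits. Bisection on $a$ with the predicate "$g(S)\ge a$" finds $\mathrm{OPT}_g$. A second bisection with the predicate "$g(S)\ge\beta\,\mathrm{OPT}_g$ and $f(S)\ge a$" finds an optimal solution. This uses $O(\log W)$ instances of SEARCH.

For the first claim, apply Theorem 7 with an integer $Q_0\ge2$, $K=\max\{Q_0,\lceil B/c\rceil\}$, and $N=Q_0K=O(n)$.

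For the second claim, let $K=\lceil(1+\epsilon)k/\kappa\rceil$. Then
$$B\le k\log(n/k)+O(k),\qquad \log\binom nK\ge\frac{(1+\epsilon)k}{\kappa}\bigl(\log(n/k)-O(1)\bigr).$$
Choose $\epsilon'>0$ with $(\kappa-\epsilon')(1+\epsilon)>\kappa$. For large $k$ and $n/k$, Theorem 9 applies with $\epsilon'$. Take $\delta$ to be one third of the reciprocal of the number of searches. □

The proof does not use the submodularity of $f$ or $g$. It works for any integer-valued objective and any black-box constraint on $k$-sets.

## 5 OPTIMALITY AND RUNNING TIME

### 5.1 THE RATE CANNOT BE IMPROVED

The converse rests on the fact that searching over $\lceil\kappa K\rceil$-sets is enough to implement the oracle.

**Lemma 11** (cf. Nemhauser and Wolsey [1978]). *Let $\alpha\in(0,1]$ and $t=\max\{0,\lceil\kappa K\rceil\}$. Completing each $t$-set greedily to a $K$-set and keeping the best result gives an $\alpha$-approximation for SFM.*

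*Proof.* Let $O$ be optimal. Repeated use of Observation 4 gives a $t$-set $T\subseteq O$ with $h(T)\ge(t/K)h(O)$. The $K-t$ greedy steps from $T$ gain at least $(1-1/\mathrm e)(h(O)-h(T))$ [Nemhauser et al., 1978]. The resulting value is at least $\bigl(1-(1-t/K)/\mathrm e\bigr)h(O)\ge\alpha h(O)$. □

Say that a reduction has *cost at most $P$*, where $P\ge1$, if $P$ bounds its number of oracle calls, its number of direct input queries, and the number of input queries in each evaluation of a submitted function.

**Theorem 12.** *Let $\alpha\in(0,1]$. Consider a randomized reduction that succeeds with probability at least $2/3$, has cost at most $P$, and makes calls with at most $N$ elements and solution size at most $K\le N$. Set $X=2^B$ if it solves SEARCH, and $X=\binom nk$ if it solves SMSC exactly, even only for $\beta=0$ and integer values at most $2k$. Then*
$$P^2\ge\frac{X}{5N^2\Lambda},\qquad\text{where }\Lambda=\sum_{j\le t}\binom Nj,\quad t=\max\{0,\lceil\kappa K\rceil\}.\tag{6}$$
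*In particular, the following hold for fixed $\alpha$ and $\epsilon\in(0,1)$.*

1. *If $\alpha\le1-1/\mathrm e$, then $P\ge\sqrt X/(3N)$.*
2. *If $\alpha>1-1/\mathrm e$, $K$ and $N/K$ are sufficiently large, and $X\ge\binom NK^{\kappa+\epsilon}$, then $P\ge\binom NK^{\epsilon/4}/(3N)$.*
3. *If $\alpha>1-1/\mathrm e$, $k$ and $n/k$ are sufficiently large, $N=n$, and $K\le(1-\epsilon)k/\kappa$, then solving SMSC requires $P\ge(n/k)^{\epsilon k/8}/(3n)$.*

*Proof.* Implement the oracle by Lemma 11, with at most $N^2\Lambda$ evaluations per call. We obtain an oracle-free algorithm with at most $P+P^2N^2\Lambda\le2P^2N^2\Lambda$ input queries.

For SEARCH, take a predicate with one uniformly random solution. For SMSC, take $g=0$ and a uniformly random $k$-set $T$, and define
$$f(S)=\begin{cases}2k-1&|S|=k,\ S\ne T,\\2\min\{|S|,k\}&\text{otherwise.}\end{cases}$$
The marginals of $f$ are $2$ below size $k-1$, in $\{1,2\}$ at size $k-1$, in $\{0,1\}$ at size $k$, and $0$ afterwards. So $f$ is monotone and submodular, and $T$ is its unique optimum.

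In both problems, a query tests at most one of $X$ equally likely candidates. An algorithm with $q$ queries thus succeeds with probability at most $(q+1)/X$. Hence $3P^2N^2\Lambda\ge2X/3$, which gives (6).

In the first case, $\Lambda=1$. In the second,
$$\log\Lambda\le(\kappa K+1)\log\frac{\mathrm eN}{\kappa K}\le(\kappa+\epsilon/2)\log\binom NK.$$
In the third, $t\le(1-\epsilon/2)k$, so $\Lambda\le(2\mathrm en/k)^{(1-\epsilon/2)k}$ and
$$X/\Lambda\ge(n/k)^{\epsilon k/2}(2\mathrm e)^{-k}\ge(n/k)^{\epsilon k/4}.$$
Substituting into (6) proves the three claims. □

### 5.2 THE TIME EXPONENT OF APPROXIMATE SFM

Now suppose that the function is given by a Boolean circuit of size $M\ge N$ with nonnegative integer output, promised to be monotone and submodular. Let $w(\alpha)$ be the infimum of all $w\ge0$ such that a bounded-error randomized algorithm finds an $\alpha$-approximation in time $N^{wK}M^{O(1)}$.

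Similarly, let $w_{\mathrm{SAT}}$ be the infimum of all $w\ge0$ such that satisfiability of size-$M$ circuits with $B$ inputs can be decided in randomized time $2^{wB}M^{O(1)}$. Randomized SETH [Impagliazzo and Paturi, 2001] implies that $w_{\mathrm{SAT}}=1$.

**Theorem 13.** *For every $\alpha\in(1-1/\mathrm e,1]$,*
$$w(\alpha)=\bigl(1-\mathrm e(1-\alpha)\bigr)\,w_{\mathrm{SAT}}.$$

*Proof.* For the upper bound, let $t=\lceil\kappa K\rceil$. A circuit of size $M^{O(1)}$ can read a $t$-set, complete it greedily, and compare the value with a threshold. It needs only $\lceil t\log N\rceil\le\kappa K\log N+\log N+1$ inputs. By bisection and by fixing inputs one at a time, $M^{O(1)}$ satisfiability tests find the best completion. Lemma 11 gives $w(\alpha)\le\kappa\,w_{\mathrm{SAT}}$.

For the lower bound, fix $\epsilon\in(0,\kappa)$ and an integer $d\ge2$. Given a circuit with $B$ inputs, take the least $K\ge Q_0$ such that $(\kappa-\epsilon)(d-1)K\log K\ge B$, and put $N=K^d$. Then $N=B^{O(1)}$, Theorem 9 applies, and
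$$K\log N\le(1+o(1))\,\frac{d}{d-1}\cdot\frac B{\kappa-\epsilon}.$$

After clearing a common denominator, each function $h_\pi$ is computed by a circuit of polynomial size. Implement the oracle by running an $\alpha$-approximation algorithm polynomially many times and keeping the best answer. Each run is stopped at its time bound. We obtain
$$w_{\mathrm{SAT}}\le\frac{d}{d-1}\cdot\frac{w(\alpha)}{\kappa-\epsilon}.$$
Letting $d\to\infty$ and $\epsilon\to0$ completes the proof. □

## 6 CONCLUSION

A general-purpose SFM oracle with any fixed factor above $1-1/\mathrm e$ suffices for exact black-box search, and hence for solving integer-valued SMSC exactly. For randomized reductions with large $K$ and $N/K$, its power is that of exhaustive search over a $\kappa$ fraction of the solution. Three questions remain open here: the optimal rate of deterministic reductions, the rate when $N/K$ is a small constant, and the exact time exponent for explicit coverage functions.

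## APPENDIX A: PROOF OF LEMMA 5

The ideas in this appendix are known. We follow Guruswami and Rudra [2008], using the linear-algebraic decoder of Vadhan [2012] and Guruswami and Wang [2013], and the symbol redistribution of Alon, Edmonds, and Luby [1995]. Notation is local to this appendix. A word *agrees* with a sequence of lists at a position if its symbol there belongs to the corresponding list.

**Parameters.** Set
$$\nu=\epsilon/8,\quad \rho=\tau-\nu,\quad \ell=\lceil C/\nu\rceil,\quad \ell'=\lfloor2\ell/\nu\rfloor+1,\quad s=\lceil2\ell'/\nu\rceil,\quad m=\lceil2s/\nu\rceil.$$
Fix an alphabet $\Gamma$ with $|\Gamma|\ge(2\ell)^{2/\nu}$ and an even integer $r\ge18/\nu^3$, and let $\Sigma=\Gamma^r$.

For every large $n$, we first build a code of length $n$ over $\Sigma$. Given lists of size at most $\ell$, its decoder finds all codewords with at least $\rho n$ agreements in polynomial time.

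Choose a prime $p\in(mrn,2mrn]$ and a generator $\zeta$ of $\mathbb F_p^*$. Let $d$ be the least multiple of $r$ with $|\Gamma|^{(\rho-2\nu)d}\ge p^m$, so that $d=\Theta(\log n)$. Put $n'=\lfloor rn/d\rfloor$.

**Outer code.** A message is a polynomial $F$ over $\mathbb F_p$ of degree less than $D=\lfloor(1-2\nu)mn'\rfloor$. Its $i$-th symbol, for $0\le i<n'$, is $(F(\zeta^{mi+j}))_{0\le j<m}$.

Suppose that lists $L_i$ of size at most $\ell'$ are given, and put $\Delta=\lfloor\ell'mn'/s\rfloor$. Find polynomials $U_0,\dots,U_s$, not all zero, with $\deg U_0<D+\Delta$ and $\deg U_a\le\Delta$ for $a\ge1$, such that
$$U_0(\zeta^{mi+j})+\sum_{a=1}^sU_a(\zeta^{mi+j})\,y_{j+a-1}=0\qquad(0\le i<n',\ y\in L_i,\ 0\le j\le m-s).$$
They exist because this homogeneous system has more unknowns than equations.

If $F$ has at least $(1-\nu)n'$ agreements, then the polynomial $U_0(X)+\sum_{a\ge1}U_a(X)F(\zeta^{a-1}X)$ has at least $(1-\nu)(1-\nu/2)mn'\ge D+\Delta$ roots. It is therefore zero.

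If $U_1=\dots=U_s=0$, no such $F$ exists. Otherwise, let $u_a$ be the coefficient of $U_a$ at the largest degree occurring among $U_1,\dots,U_s$. If two solutions $F$ differ by a polynomial of degree $j$, comparing leading coefficients gives $\sum_au_a\zeta^{(a-1)j}=0$. This holds for at most $s-1$ values $j<D$. The solutions thus form an affine space of dimension at most $s-1$, which we enumerate in polynomial time.

**Inner code.** Map each symbol of $\mathbb F_p^m$ independently to a uniform word in $\Gamma^d$. For fixed lists of size $\ell$, the expected number of symbols whose words have at least $(\rho-\nu)d$ agreements is at most
$$p^m(2\ell)^d|\Gamma|^{-(\rho-\nu)d}\le|\Gamma|^{-\nu d/2}.$$
So the expected number of choices of lists together with $\ell'$ such symbols is at most $|\Gamma|^{\ell d-\ell'\nu d/2}<1$. There are polynomially many choices. The method of conditional expectations therefore finds, in polynomial time, a map for which none occurs. We decode it by exhaustive search.

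**Redistribution.** For all large $n$, one can construct in deterministic polynomial time an $r$-regular graph on $n$ vertices whose nontrivial eigenvalues have absolute value at most $3\sqrt r$ [Alon, 2021]. Take its bipartite double cover, and form $n'$ disjoint blocks of $d/r$ left vertices.

Write the inner encoding of the $i$-th outer symbol on the $d$ edges of block $i$, and a fixed letter on any remaining edges. The final codeword has one symbol of $\Sigma$ for each right vertex, namely the letters on its edges.

Suppose that the codeword agrees with the given lists on a set $I$ of at least $\rho n$ right vertices. Let $x_v$ be the fraction of edges at a left vertex $v$ that end in $I$. The eigenvalue bound gives
$$\sum_v(x_v-|I|/n)^2\le9n/r\le\nu^3n/2.$$
A block with fewer than $(\rho-\nu)d$ edges into $I$ contributes at least $\nu^2d/r$ to this sum. There are thus at most $\nu rn/(2d)\le\nu n'$ such blocks. We project the lists onto the edges, decode every block, and then decode the outer code. This recovers the message.

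For large $n$, the logarithm of the number of messages is
$$D\log p\ge(1-o(1))(1-2\nu)(\rho-2\nu)\,n\log|\Sigma|\ge(\tau-6\nu)\,n\log|\Sigma|.$$

**From words to sets.** Let $u=\lfloor\log(N/K)/\log|\Sigma|\rfloor$ and $n=uK$, and identify $[K]\times\Sigma^u$ with a subset of $[N]$. Cut a codeword into $K$ pieces $c_1,\dots,c_K\in\Sigma^u$ and represent it by $\{(i,c_i):i\in[K]\}$. For large $N/K$, we have $n\log|\Sigma|\ge(1-\nu)\log\binom NK$, so there are at least $2^B$ messages.

If $|S|\le CK$, then at most $\nu K$ rows $\{i\}\times\Sigma^u$ contain more than $\ell$ elements of $S$. Discard these rows. The others give lists of size at most $\ell$ at each position, and every $z$ with $|A_z\cap S|\ge\tau K$ has at least $\rho n$ agreements. Decoding and checking the resulting candidates yields $\mathrm{Dec}(S)$. □
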